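\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\M}{\mathcal M}
\newcommand{\Pc}{\mathcal P}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\1}{\mathbf 1}

\begin{document}

\title{Limits of continuous scale selection\\ for geometric medians on product manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A geometric median on a product of $K$ manifolds depends on the weights given to the factor metrics. We ask how well one data-dependent choice of weights can serve all other choices. The loss of a location is the largest ratio, over all weights, of its median objective to the optimal value. We consider laws with finite first moment and nondegenerate marginals. On any product of complete Riemannian manifolds, every rule that selects the weights continuously has worst-case loss at least $\frac12K^{1/4}$. On products of Hadamard manifolds, an explicit continuous rule guarantees $K^{1/4}+19$, and the optimal order for samples of size $n$ is $\min(n,K)^{1/4}$. On these products the obstruction is continuity itself. Every law admits weights with loss at most an absolute constant, and a randomized rule has loss $O(1/\delta)$ with probability at least $1-\delta$, whatever the number of factors. In the same setting, the radial-median calibration of You (2026) has unbounded loss already for two factors, and the $K$-factor form of the balance equation from that paper has worst-case loss between $K$ and $2K+1$.
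\end{abstract}

\section{Introduction}

The geometric median is a standard robust center for data in vector spaces and on manifolds \citep{fletcher,minsker}. When an observation has several parts, such as a position, a direction and a covariance matrix, it lies in a product $\M=M_1\times\cdots\times M_K$. The parts usually have no common unit, so each of the distances
\[
 d_w(m,z)=\Bigl\{\sum_{j=1}^K w_jd_j(m_j,z_j)^2\Bigr\}^{1/2},\qquad w_1,\ldots,w_K>0,
\]
is a candidate metric. Each gives an objective $F_w(m)=E[d_w(m,Z)]$, and the minimizer changes with $w$ because the square root couples the factors \citep{park}.

\citet{you} showed that minimizing $F_w(m)$ over the location and the normalized weights discards all factors but one. For two factors, that paper proposed two ways to select the weights, calibration by marginal radial medians and a balance equation, and developed their local asymptotic theory. It left a systematic treatment of many factors for future work.

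A selected weight is one choice among many, so it matters whether the resulting median remains a reasonable center under the others. We measure this by the \emph{all-scale loss}
\begin{equation}\label{eq:loss}
 \Lambda_P(m)=\sup_{v\in(0,\infty)^K}\frac{F_v(m)}{\min_yF_v(y)},
\end{equation}
where $P$ is the law of $Z$. This quantity does not depend on the units of the factors. For a weight fixed in advance, the loss of the median is unbounded over $P$. Our question is how small it can be made by any rule that selects the weight from $P$.

The answer depends on whether the rule is continuous. All of our results concern laws with finite first moment and nondegenerate marginals. The first holds for arbitrary complete factors, and the others for Hadamard factors.

\begin{enumerate}
\item \textbf{A lower bound for every continuous rule.}
Each continuous rule has loss at least $\frac12K^{1/4}$ at some law with at most $2K+1$ atoms. Each continuous function of $n$ observations has loss at least $\frac18\min(n,K)^{1/4}$ at some sample.

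\item \textbf{A continuous rule of optimal order.}
Maximizing a concave criterion gives loss at most $K^{1/4}+19$, and at most $\min(n,K)^{1/4}+19$ for samples. The population bounds thus differ asymptotically by a factor of two.

\item \textbf{Constant loss by randomization.}
For each $\delta\in(0,1)$, a randomized rule has loss at most $750/\delta$ with probability at least $1-\delta$ at every fixed law. Weights with bounded loss therefore always exist. For large $K$ they cannot be chosen continuously.

\item \textbf{The loss of calibration and balancing.}
Calibration has unbounded loss for every $K\ge2$. Balancing, extended to $K$ factors by equal shares, has worst-case loss between $K$ and $2K+1$.
\end{enumerate}

The closest earlier work compares medians under fixed norms. \citet{gj25} proved that the coordinatewise median approximates the Euclidean median objective within a constant in every dimension. \citet{gj26} compare the $\ell_1$ and $\ell_2$ objectives. One of their examples holds the geometric median at a repeated point against points that each have one large coordinate. Up to translation and symmetrization, this is the equal-weight member of our family in Section~\ref{sec:lower}, and the exponent $1/4$ for equal weights can be read from it. Our lower bound must also defeat weights that respond to the data, and our upper bounds must control every factor at once. Linearly rescaled geometric medians were studied by \citet{elmhamdi} in connection with strategyproofness. \citet{han} approximate several location objectives simultaneously in one fixed metric. The use of topology to limit continuous aggregation rules is familiar from social choice \citep{chichilnisky}. We know of no earlier bounds on \eqref{eq:loss} for medians with data-dependent weights.

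Section~\ref{sec:setup} fixes the notation, and Section~\ref{sec:lower} gives the lower bounds. Sections~\ref{sec:cont} and~\ref{sec:rand} construct the continuous and the randomized rule. Section~\ref{sec:existing} evaluates calibration and balancing, and Section~\ref{sec:conclusion} discusses what remains open. All theorems are proved in the appendix.

\section{Setup and the all-scale loss}\label{sec:setup}

\subsection{Laws, medians and selection rules}

Let $K\ge2$, and let $M_1,\ldots,M_K$ be complete connected Riemannian manifolds of positive dimension. A \emph{Hadamard} manifold is in addition simply connected and nonpositively curved. On such a manifold, distance functions are geodesically convex and each map $\log_p$ is $1$-Lipschitz \citep{bh}.

Write $\Delta$ for the probability simplex in $\R^K$, $\Delta^\circ$ for its positive part, $\1=(1,\ldots,1)$, and $|x|_w=(\sum_jw_jx_j^2)^{1/2}$. Let $\Pc$ be the set of laws of $Z=(X_1,\ldots,X_K)$ for which
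\[
 \sigma_j:=\inf_{p\in M_j}E[d_j(p,X_j)]\in(0,\infty),\qquad j=1,\ldots,K.
\]
We give $\Pc$ the topology of the Wasserstein distance $W_1$. Convergence then means weak convergence together with uniform integrability of distances.

A \emph{$w$-median} is a minimizer of $F_w$. Multiplying $w$ by a constant does not change the medians. A \emph{rule} is a map $W:\Pc\to\Delta^\circ$. A \emph{sample rule} is a map into $\Delta^\circ$ from the set of samples in $\M^n$, $n\ge2$, in which no factor is constant. For a sample, medians and losses refer to the empirical law.

Continuity is a weak stability requirement. It says that a small change in the data causes a small change in the weights, and it makes the plug-in weights $W(P_n)$ consistent for $W(P)$.

\subsection{Reduction to the factors}

Up to an additive constant, the loss is determined by the worst single factor.

\begin{lemma}[Marginal form of the loss]\label{lem:marginal}
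Let $P\in\Pc$, $m\in\M$ and $\lambda=\max_jE[d_j(m_j,X_j)]/\sigma_j$. Then $\lambda\le\Lambda_P(m)\le\lambda+2$.
\end{lemma}

In particular, the vector of marginal medians has loss at most $3$. A good location always exists, and the question is whether scale selection can reach one.

\section{Why continuous selection must lose}\label{sec:lower}

We first show that a light atom can hold the median away from the center of a symmetric distribution.

\begin{lemma}[Pinning by an atom]\label{lem:pin}
There are $r_0>0$ and geodesics $\gamma_j:[-1,1]\to M_j$ with $d_j(\gamma_j(a),\gamma_j(b))=r_0|a-b|$ such that the following holds when $[-1,1]^K$ is identified with its image in $\M$. Let $P=\eta\delta_x+(1-\eta)Q$ with $0<\eta<1$ and $x\in[-1,1]^K$. Suppose that $Q$ is a finitely supported law on $[-1,1]^K$, invariant under $z\mapsto-z$, with $Q(\{0,x\})=0$. If $w\in\Delta^\circ$ and
\begin{equation}\label{eq:pin}
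 |x|_w\int\frac{Q(dz)}{|z|_w}<\theta:=\frac{\eta}{1-\eta},
\end{equation}
then $x$ is the only $w$-median of $P$.
\end{lemma}

This already defeats a fixed weight. Let $Q$ be uniform on $\pm(0,1,\ldots,1)$ and let $x$ be a small positive multiple of $e_1$. Then $x$ is the median, and its loss is at least $(1-\eta)/\eta$.

Against a data-dependent weight we use the family
\begin{equation}\label{eq:family}
 P_\varphi=\eta\,\delta_{L\1}+(1-\eta)\sum_{j=1}^K\varphi_j\,\frac{\delta_{e_j}+\delta_{-e_j}}2,
 \qquad L=K^{-3/4},\quad\varphi\in\Delta.
\end{equation}
By Brouwer's theorem, a continuous rule selects $w=\varphi$ for some member of this family. There the integral in \eqref{eq:pin} equals $\sum_j\sqrt{\varphi_j}\le\sqrt K$, so a small $\eta$ suffices to pin the median. The factor with the least $\varphi_j$ is then poorly fitted.

\begin{theorem}[Lower bound for continuous rules]\label{thm:lower}
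For every continuous rule $W$ there is a law $P\in\Pc$ with at most $2K+1$ atoms whose $W(P)$-median $m$ is unique and satisfies
\[
 \Lambda_P(m)>\tfrac12K^{1/4}.
\]
\end{theorem}

The proof uses continuity only in the masses of finitely many fixed points. A rule defined on samples of one size cannot be tested by varying masses, so for the next result we move the observations instead.

\begin{theorem}[Lower bound at a fixed sample size]\label{thm:sample}
For every $n\ge2$ and every continuous sample rule, there is a sample of size $n$ at which every median for the selected weight has loss at least $\frac18\min(n,K)^{1/4}$.
\end{theorem}

In Theorem~\ref{thm:lower} the median sits at an atom, a case that local asymptotic theory usually excludes. The atom is not essential.

\begin{corollary}[Smooth laws]\label{cor:smooth}
If the factors are Euclidean spaces, the finitely supported law in Theorem~\ref{thm:lower} can be replaced by a law with a smooth, compactly supported density.
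\end{corollary}

\section{Approach I: a continuous rule of optimal order}\label{sec:cont}

From here on, all factors are Hadamard manifolds.

\subsection{Standardization}

Both of our rules depend on a threshold $t\ge2$ and a smoothing constant $\eps>0$. Marginal medians can jump as $P$ varies, so we center each factor at a smoothed median:
\[
 o_j=\operatorname*{arg\,min}_{p\in M_j}E\bigl[\{d_j(p,X_j)^2+\sigma_j^2/t^2\}^{1/2}\bigr],
 \qquad \tau_j=E[d_j(o_j,X_j)].
\]

\begin{lemma}[Continuous centers]\label{lem:center}
The point $o_j$ is unique, $o_j$ and $\tau_j$ are continuous on $\Pc$, and $\sigma_j\le\tau_j\le(1+1/t)\sigma_j$.
\end{lemma}

In the rest of this section and in the next we replace $d_j$ by $d_j/\tau_j$, which does not change $\Lambda_P$. A weight $w$ in the new units corresponds to the normalization of $(w_j/\tau_j^2)_j$ in the original units. Put
\[
 \rho_j=d_j(o_j,X_j),\qquad \xi_j=\{(\rho_j-t)_+^2+\eps^2\}^{1/2}.
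\]
Then $E[\rho_j]=1$, and $\xi_j$ is a smoothed excess over the threshold.

\subsection{Confining the median}

The aim is to keep the median near the box $B=\{y\in\M:d_j(o_j,y_j)\le t\text{ for all }j\}$. Let
\[
 R_y=\{d_w(y,Z)^2+\eps^2|\1|_w^2\}^{1/2}.
\]
For $y\in B$, the distance $d_j(y_j,X_j)$ lies between $(\rho_j-t)_+$ and $(\rho_j-t)_++2t$. Hence
\begin{equation}\label{eq:R}
 |\xi|_w\le R_y\le|\xi|_w+2t|\1|_w .
\end{equation}
On the $j$th face of $B$, observations with $\rho_j<t$ pull the location inward, and only those with $\rho_j>t$ can pull it outward. It is enough that the inward pull is larger.

\begin{lemma}[Confinement]\label{lem:confine}
Let $g,\omega>0$, and let $w\in[\omega,\infty)^K$ satisfy $\eps|\1|_w\le g\omega$. Suppose that
\begin{equation}\label{eq:force}
 E\left[\frac{t-\rho_j}{R_y}\right]>g,\qquad j=1,\ldots,K,
\end{equation}
for every $y\in B$ such that
\begin{equation}\label{eq:sublevel}
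 E[R_y]\le E[R_o]+g\sqrt\omega\,d_w(o,y).
\end{equation}
Then every $w$-median $m$ satisfies $\Lambda_P(m)\le t+6$.
\end{lemma}

\subsection{The selection criterion}

Fix $\kappa\ge1$ and set
\begin{equation}\label{eq:constants}
 t=\kappa^{1/4}+13,\qquad D=\sqrt\kappa+8t,\qquad \eps=\frac1{2KD(D+1)}.
\end{equation}
Let $\psi(u)=\log u-2\sqrt u/t$ for $0<u\le t^2$, and $\psi(u)=\psi(t^2)$ for $u>t^2$. The rule $W_\kappa$ selects the maximizer over $\Delta^\circ$ of the strictly concave function
\begin{equation}\label{eq:Phi}
 \Phi(w)=E\bigl[\psi(|\xi|_w^2)\bigr]+\frac1{KD}\sum_{j=1}^K\log w_j .
\end{equation}
The criterion rewards weights under which observations that exceed the threshold are far from the box. It gives no further reward once $|\xi|_w$ reaches $t$.

\begin{theorem}[Upper bound for a continuous rule]\label{thm:upper}
Let the factors be Hadamard manifolds. The rule $W_\kappa$ is continuous on $\Pc$. If $K\le\kappa$, or if $P\in\Pc$ is the empirical law of at most $\kappa$ observations, then every $W_\kappa(P)$-median $m$ satisfies
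\[
 \Lambda_P(m)\le\kappa^{1/4}+19.
\]
\end{theorem}

Like calibration, this rule treats the factors symmetrically and gives medians that do not depend on units. Let $\Gamma_K$ be the infimum, over continuous rules, of the supremum of the loss over laws and selected medians. Define $\Gamma_{n,K}$ in the same way for continuous sample rules. Theorems~\ref{thm:lower}, \ref{thm:sample} and~\ref{thm:upper} together give the order of both.

\begin{corollary}[Optimal order]\label{cor:order}
On every product of $K\ge2$ Hadamard manifolds, and for every $n\ge2$,
\[
 \tfrac12K^{1/4}\le\Gamma_K\le K^{1/4}+19,
 \qquad
 \tfrac18\min(n,K)^{1/4}\le\Gamma_{n,K}\le\min(n,K)^{1/4}+19.
\]
\end{corollary}

\section{Approach II: randomized selection}\label{sec:rand}

The unfavorable law in Theorem~\ref{thm:lower} depends on the rule. We now show that no law is unfavorable for all weights.

By \eqref{eq:R}, the outward pull on factor $j$ is at most $E[\xi_j/|\xi|_w]$. The inward pull is of order $t$ if $|\rho|_w$ is bounded for most observations. For a weighted sum in place of $|\cdot|_w$, both requirements would follow from the optimality conditions for a log-optimal portfolio \citep{bell}. Stable random weights, as used in norm embeddings and sketching \citep{indyk}, make a weighted Euclidean norm imitate a weighted sum. The imitation is poor for some observations, so we reweight toward them and repeat, as in boosting \citep{freund}.

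\subsection{Construction}

Fix $\delta\in(0,1)$ and set
\[
 r=\frac{35}\delta,\qquad t=21r,\qquad\eps=\frac1{640K^2r},\qquad I=\Bigl\lceil\tfrac12\log(8K)\Bigr\rceil.
\]
The seed consists of independent standard normal variables $G_{ij}$, for $0\le i<I$ and $1\le j\le K$. The symbol $E$ still denotes expectation over $Z$ alone. Start from $f_0=1$, and write $\pi_i=E[f_i]$. For $i=0,\ldots,I-1$, let $b_i$ be the maximizer over $\Delta^\circ$ of
\begin{equation}\label{eq:portfolio}
 b\mapsto E[f_i\log\langle b,\xi\rangle]+\frac{\pi_i}K\sum_{j=1}^K\log b_j,
\end{equation}
and put
\[
 v_{ij}=\frac{b_{ij}^2}{G_{ij}^2},\qquad
 S_i=\frac{|\xi|_{v_i}}{\langle b_i,\xi\rangle},\qquad
 f_{i+1}=f_i\,e^{-2S_i^2},\qquad c_i=2^{i+1}\pi_i .
\]
With $c_I=\pi_I+1/(8K)$, the rule $W^G$ selects
\begin{equation}\label{eq:random}
 w=\sum_{i=0}^{I-1}c_i^2v_i+c_I^2\1 .
\end{equation}
After standardization, this takes $O(\log K)$ concave maximizations.

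\subsection{A guarantee independent of the number of factors}

\begin{theorem}[Constant loss]\label{thm:random}
Let the factors be Hadamard manifolds and let $\delta\in(0,1)$. For almost every seed, $W^G$ is a continuous rule. For every fixed $P\in\Pc$, with probability at least $1-\delta$ over the seed, every $W^G(P)$-median $m$ satisfies
\[
 \Lambda_P(m)\le\frac{735}\delta+6.
\]
\end{theorem}

Taking $\delta=0.99$ gives a deterministic consequence.

\begin{corollary}[One scale serves all scales]\label{cor:exists}
On any finite product of Hadamard manifolds, every $P\in\Pc$ admits a weight $w\in\Delta^\circ$ all of whose medians have loss at most $750$.
\end{corollary}

There is no conflict with Theorem~\ref{thm:lower}. Almost every seed gives a rule with loss above $\frac12K^{1/4}$ at some law, but that law depends on the seed. We have not optimized the constant $750$, and with its present value the two bounds separate only for very large $K$.

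\section{Calibration and balancing}\label{sec:existing}

We now evaluate the two selection principles of \citet{you}. They were defined for $K=2$, and we use their direct extensions to $K$ factors.

\subsection{Radial-median calibration}

Let $s_j$ be the median distance of $X_j$ from its marginal median. Calibration selects $w_j\propto s_j^{-2}$.

\begin{proposition}[Unbounded loss of calibration]\label{prop:calibration}
On every product of $K\ge2$ Hadamard manifolds, the loss of the calibrated median is unbounded over finitely supported laws in $\Pc$. This holds even among laws whose marginal medians, radial medians and calibrated median are unique, with all $s_j>0$.
\end{proposition}

\subsection{The balance equation}

Call $(m,w)\in\M\times\Delta^\circ$ \emph{balanced} if $m$ is a $w$-median, $P(Z=m)=0$, and
\[
 E\left[\frac{w_jd_j(m_j,X_j)^2}{d_w(m,Z)^2}\right]=\frac1K,\qquad j=1,\ldots,K.
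\]
For $K=2$ this is the system of \citet{you}. For real factors it is the diagonal form of the equations of \citet{hr}.

\begin{proposition}[Linear loss of balancing]\label{prop:balance}
Let the factors be Hadamard manifolds. For $P\in\Pc$, every balanced pair satisfies $\Lambda_P(m)\le2K+1$. For every $\ell<K$, there is a finitely supported $P\in\Pc$ that has exactly one balanced pair, and this pair satisfies $\Lambda_P(m)>\ell$.
\end{proposition}

Balancing therefore has a guarantee that calibration lacks, with loss at most $5$ for two factors. Its dependence on $K$ is far from the optimal order $K^{1/4}$.

\section{Conclusion}\label{sec:conclusion}

On products of Hadamard manifolds, one well-chosen scale gives a median that is within an absolute constant of optimal at every scale. Requiring the choice to be deterministic and continuous raises the best worst-case loss to order $K^{1/4}$. The lower bound holds on all complete factors, so no continuous refinement of calibration or balancing can avoid it.

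Three questions remain. We locate the leading constant of $\Gamma_K$ only between $\frac12$ and $1$. Our upper bounds use nonpositive curvature, and we do not know the optimal order on products of spheres. Finally, our two rules standardize by mean distances, as the loss does, and we make no claim about their breakdown points or influence functions. It would be useful to know the best loss of a rule that must also resist contamination.

\appendix
\section{Proofs}

We use twice the inequality of \citet{dw}: nonzero vectors $a,b$ in an inner product space satisfy
\begin{equation}\label{eq:dw}
 \left|\frac a{|a|}-\frac b{|b|}\right|\le\frac{2|a-b|}{|a|+|b|}.
\end{equation}

\medskip\noindent\textbf{Proof of Lemma~\ref{lem:marginal}.}
Let $\mu$ be a vector of marginal medians. As $v\to e_j$, the ratio $F_v(m)/F_v(\mu)$ tends to $E[d_j(m_j,X_j)]/\sigma_j$. This gives the lower bound. For any $y\in\M$,
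\[
 d_j(m_j,y_j)\le E[d_j(m_j,X_j)]+E[d_j(y_j,X_j)]\le(\lambda+1)E[d_j(y_j,X_j)].
\]
Jensen's inequality for $|\cdot|_v$ gives $d_v(m,y)\le(\lambda+1)F_v(y)$. Hence $F_v(m)\le F_v(y)+d_v(m,y)\le(\lambda+2)F_v(y)$.

\medskip\noindent\textbf{Proof of Lemma~\ref{lem:pin}.}
Fix $p_j\in M_j$, and let $C_j$ be the closed ball of radius $2r_0$ about $p_j$. Choose $r_0$ so small that each $C_j$ is strongly convex and, for every $q\in C_j$, the function $d_j(\cdot,q)$ is convex on $C_j$ and has a smooth square there. This is possible by the Hessian comparison theorem. Let $\gamma_j$ be a geodesic of speed $r_0$ with $\gamma_j(0)=p_j$.

If $m_j\notin C_j$, then $d_j(m_j,X_j)>r_0\ge d_j(p_j,X_j)$, and replacing $m_j$ by $p_j$ lowers $F_w$. So all medians lie in $C=\prod_jC_j$. On $C$, each $d_w(\cdot,z)$ with $z\in C$ is convex, being a monotone norm of nonnegative convex functions.

The function $m\mapsto\int d_w(m,z)\,Q(dz)$ is differentiable at $x$. The geodesics from $x$ to the atoms of $Q$ stay in the embedded cube, so the norm of its gradient in the weighted metric is
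\[
 \left|\int\frac{z-x}{|z-x|_w}\,Q(dz)\right|_w
 =\frac12\left|\int\left(\frac{z-x}{|z-x|_w}-\frac{z+x}{|z+x|_w}\right)Q(dz)\right|_w
 \le|x|_w\int\frac{Q(dz)}{|z|_w}.
\]
Here we used symmetry, \eqref{eq:dw}, and $|z-x|_w+|z+x|_w\ge2|z|_w$. By convexity, for all $m\in C$,
\begin{equation}\label{eq:growth}
 F_w(m)-F_w(x)\ge(1-\eta)\left\{\theta-|x|_w\int\frac{Q(dz)}{|z|_w}\right\}d_w(m,x),
\end{equation}
and the coefficient is positive by \eqref{eq:pin}.

\medskip\noindent\textbf{Proof of Theorem~\ref{thm:lower}.}
Fix $\theta\in(K^{-1/4},1)$, put $\eta=\theta/(1+\theta)$, and embed the laws \eqref{eq:family} as in Lemma~\ref{lem:pin}. Each marginal has mass $\eta$ at $L\in(0,1)$ and the rest on $\{-1,0,1\}$. Thus $P_\varphi\in\Pc$ for every $\varphi$ in the closed simplex. The continuous map $\varphi\mapsto W(P_\varphi)$ has a fixed point $\varphi$ by Brouwer's theorem, and $\varphi\in\Delta^\circ$.

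For $w=\varphi$ and $x=L\1$, the left side of \eqref{eq:pin} is $L\sum_j\sqrt{\varphi_j}\le K^{-1/4}<\theta$. So $x$ is the unique median. Choose $j$ with $\varphi_j\le1/K$. The factor $r_0$ cancels from ratios, and Lemma~\ref{lem:marginal} gives
\begin{equation}\label{eq:ratio}
 \Lambda_{P_\varphi}(x)\ge\frac{E|X_j-L|}{E|X_j|}
 =\frac{L+(1-L)\varphi_j}{\theta L+\varphi_j}
 \ge\frac{K^{1/4}+1-L}{\theta K^{1/4}+1}.
\end{equation}
The last step holds because the preceding fraction decreases in $\varphi_j$ when $(1-L)\theta<1$. Since $L<1$, the right side exceeds $\frac12K^{1/4}$ when $\theta$ is close enough to $K^{-1/4}$.

\medskip\noindent\textbf{Proof of Theorem~\ref{thm:sample}.}
Let $\kappa=\min(n,K)$. Every loss is at least $1$, so we may assume $\kappa>8^4$. Put
\[
 k=\lceil\kappa/4\rceil,\qquad u=k^{-1/4}<\tfrac15,\qquad
 N=\left\lfloor\frac n{2(1+u)}\right\rfloor,\qquad\theta=\frac{n-2N}{2N},\qquad L=\frac\theta{4\sqrt k}.
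\]
Then $N\ge k$ and $1+u\le1+\theta\le(1+u)(1+1/N)$, so $u\le\theta\le3u$. Also $L<1$ and $kL\ge1/(4u)>1$.

Split the factors into $k$ nonempty groups, and give all factors in a group the same coordinate. This embeds $[-1,1]^k$ in $[-1,1]^K$. A weight acts on the smaller cube through its sums over the groups, which form a point of the simplex in $\R^k$.

For $\varphi$ in that simplex, divide $[0,1]$ into consecutive intervals $J_1,\ldots,J_k$ of lengths $\varphi_1,\ldots,\varphi_k$. Define $z_1,\ldots,z_N\in[0,1]^k$ by
\[
 z_{ij}=N\cdot\operatorname{length}\bigl([(i-1)/N,\,i/N]\cap J_j\bigr).
\]
These points are continuous in $\varphi$, and they satisfy $\sum_jz_{ij}=1$ and $N^{-1}\sum_iz_{ij}=\varphi_j$. The sample consists of the $2N$ points $\pm z_i$ and $n-2N>0$ copies of $x=(L,\ldots,L)$. No factor is constant, and no $\pm z_i$ equals $0$ or $x$, because $kL>1$. By Brouwer's theorem there is a $\varphi$ that equals the vector of group sums of the selected weight. Its entries are positive.

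Let $a_i$ be the number of nonzero coordinates of $z_i$. If $a_i=1$, then $z_i=e_j$ for some $j$, and each $e_j$ occurs at most $N\varphi_j$ times. The intervals $J_j$ have $k-1$ interior endpoints, so $\sum_i(a_i-1)\le k-1$ and $\sum_{i:a_i\ge2}a_i\le2k$. Moreover $\varphi_j\ge z_{ij}/N$, and the power mean inequality gives
\[
 |z_i|_\varphi^2\ge\frac1N\sum_jz_{ij}^3\ge\frac1{Na_i^2}.
\]
Therefore
\[
 \frac1N\sum_{i=1}^N\frac1{|z_i|_\varphi}\le\sum_j\sqrt{\varphi_j}+\frac{2k}{\sqrt N}\le3\sqrt k .
\]
Since $|x|_\varphi=L$ and $3L\sqrt k<\theta$, Lemma~\ref{lem:pin} with $\eta=(n-2N)/n$ shows that $x$ is the unique median.

Choose $j$ with $\varphi_j\le1/k$. By symmetry $E|X_j-L|\ge(1-\eta)L$, while $E|X_j|=(1-\eta)(\theta L+\varphi_j)$. As $\theta/u\in[1,3]$, the loss is at least
\[
 \frac L{\theta L+1/k}=\frac1{\theta+4u^2/\theta}\ge\frac1{5u}\ge\frac{\kappa^{1/4}}{5\sqrt2}\ge\frac{\kappa^{1/4}}8 .
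\]

\medskip\noindent\textbf{Proof of Corollary~\ref{cor:smooth}.}
For Euclidean factors we may take $r_0=1$, and \eqref{eq:growth} holds for all $m$. Fix $\theta$ so that the right side of \eqref{eq:ratio} exceeds $\frac12K^{1/4}$. Convolve each $P_\varphi$ with a smooth density supported in the product of the balls of radius $\eps$ about the origin. Let $\varphi$ be a fixed point for the convolved family and let $m$ be the $\varphi$-median of the convolved law, which is unique by strict convexity. The constants below do not depend on $\varphi$ or $\eps$.

Convolution changes $F_\varphi$ by at most $\eps$, so \eqref{eq:growth} gives $d_\varphi(m,x)=O(\eps)$. By the first-order condition, $m$ is the mean of $Z$ weighted by $1/d_\varphi(m,Z)$. This weight is integrable because the density is bounded and the dimension is at least two. On the component near $x$, the weight is at least a constant times $1/\eps$. On the other components it is $O(1)$, since every coordinate of $\pm e_j$ differs from $L$ by at least $\min(L,1-L)$. Hence $m=x+O(\eps)$ in the unweighted norm. The numerator and denominator in \eqref{eq:ratio} therefore change by $O(\eps)$, and the original denominator is at least $\eta L$. The strict inequality persists for small $\eps$.

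\medskip\noindent\textbf{Proof of Lemma~\ref{lem:center}.}
On a Hadamard manifold the Hessian of $\frac12d_j(\cdot,x)^2$ is at least the identity. For $c>0$, the function $f=\{d_j(\cdot,x)^2+c^2\}^{1/2}$ therefore has Hessian at least $c^2/f^3$ times the identity. So the objective defining $o_j$ is strictly convex, and it is coercive. The number $\sigma_j$ is Lipschitz in $W_1$, so the objective converges uniformly in $p$ when $P$ converges. Its unique minimizer then converges, and so does $\tau_j$. Finally, $\tau_j$ is at most the minimum of the objective, and evaluation at a marginal median bounds that minimum by $\sigma_j+\sigma_j/t$.

\medskip\noindent\textbf{Proof of Lemma~\ref{lem:confine}.}
Let $m$ be a $w$-median. Let $y$ minimize, over the compact set $B$, the convex function
\[
 H(y)=E[R_y]+g\sqrt\omega\,d_w(y,m).
\]
The inequality $H(y)\le H(o)$ implies \eqref{eq:sublevel}, so \eqref{eq:force} holds at $y$.

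Suppose that $d_j(o_j,y_j)=t$ for some $j$, and move $y_j$ toward $o_j$ at unit speed. Since $|\log_{y_j}X_j-\log_{y_j}o_j|\le\rho_j$, the derivative of $\frac12d_j(\cdot,X_j)^2$ is
\[
 -\frac1t\langle\log_{y_j}X_j,\log_{y_j}o_j\rangle\le-(t-\rho_j).
\]
The function $R_y$ is smooth in $y$ and $1$-Lipschitz for $d_w$, so we may differentiate under the expectation. The one-sided derivative of $H$ is at most
\[
 -w_jE\left[\frac{t-\rho_j}{R_y}\right]+g\sqrt{\omega w_j}<0,
\]
which contradicts minimality. Hence $y$ is interior to $B$, and by convexity it minimizes $H$ over $\M$. It follows that
\[
 F_w(m)+\eps|\1|_w\ge H(m)\ge H(y)\ge F_w(m)+g\sqrt\omega\,d_w(y,m).
\]
Thus $d_w(y,m)\le\sqrt\omega$, and so $d_j(y_j,m_j)\le1$ for every $j$. This gives $E[d_j(m_j,X_j)]\le t+2$. In the standardized units $1/\sigma_j\le1+1/t$, and Lemma~\ref{lem:marginal} yields $\Lambda_P(m)\le(t+2)(1+1/t)+2\le t+6$.

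\medskip\noindent\textbf{Proof of Theorem~\ref{thm:upper}.}
\emph{Optimality conditions and continuity.}
The derivative $\psi'(u)=(1-\sqrt u/t)_+/u$ is continuous and nonincreasing. For $w\in\Delta$ we have $|\xi|_w^2\ge\eps^2$, and $\psi$ is bounded on $[\eps^2,\infty)$. So $\Phi$ is strictly concave, tends to $-\infty$ at the boundary, and has a unique maximizer $w$. Write $s=|\xi|_w$ and $h=(1-s/t)_+$. The bound $\xi_j^2/s^2\le1/w_j$ allows differentiation under the expectation. The Lagrange conditions are
\[
 E\left[\frac{h\,\xi_j^2}{s^2}\right]+\frac1{KDw_j}=E[h]+\frac1D,\qquad j=1,\ldots,K,
\]
where the multiplier is found by averaging the left sides with weights $w_j$. Consequently
\begin{equation}\label{eq:kkt}
 E\left[\frac{h\,\xi_j^2}{s^2}\right]\le E[h]+\frac1D,
 \qquad w_j\ge\omega:=\frac1{K(D+1)} .
\end{equation}
The integrand in \eqref{eq:Phi} is bounded and jointly continuous in $(w,o,\tau,z)$. By Lemma~\ref{lem:center}, $\Phi$ is jointly continuous in $(w,P)$. Its maximizer is unique and lies in the fixed compact set $\{w\in\Delta:\min_jw_j\ge\omega\}$, so it is continuous in $P$.

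\emph{A pointwise inequality.}
Put $\beta=2t/D\le\frac14$ and $a=\frac12-\beta\ge\frac14$. Fix $y\in B$. By \eqref{eq:R}, $s\le R_y\le s+2t$. We claim that
\begin{equation}\label{eq:pointwise}
 \frac{\rho_j-t}{R_y}\le(1+2\beta)\frac{\rho_j}t+a\,\frac{h\,\xi_j^2}{s^2}-\frac t{s+2t}.
\end{equation}
If $\rho_j\le t$, the left side is at most $(\rho_j-t)/(s+2t)$, and the claim follows. If $\rho_j>t$, the left side is at most $q=(\rho_j-t)/s\le\xi_j/s$, and
\[
 q=\Bigl(1-\frac st\Bigr)q+\frac{\rho_j}t-1\le hq+\frac{\rho_j}t-1\le ahq^2+\frac1{4a}+\frac{\rho_j}t-1 .
\]
Since $\beta\le\frac14$, we have $1/(4a)\le\frac12+2\beta$. The claim now follows from $2\beta\le2\beta\rho_j/t$ and $t/(s+2t)\le\frac12$.

\emph{The remaining inward pull.}
Next we show that
\begin{equation}\label{eq:reserve}
 \frac t{s+2t}-ah\ge\frac{2t}D-\frac{t(s+2t)}{D^2}.
\end{equation}
For $s\ge t$ we have $h=0$, and this is the tangent line bound for $x\mapsto t/x$ at $x=D$. For $s<t$ we have $t/(s+2t)\ge\frac12-s/(4t)$ and $ah\le a-s/(4t)$, so the left side is at least $\beta=2t/D$.

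If $K\le\kappa$, then $E|\rho|_w\le\sum_j\sqrt{w_j}\le\sqrt\kappa$. If $P$ is the empirical law of $n\le\kappa$ observations, then $\rho_j\le n$ almost surely. In that case $E[\rho_j^2]\le n$, and again $E|\rho|_w\le\sqrt\kappa$. In both cases $E[s]+2t\le\sqrt\kappa+\eps+2t\le D$. So the expectation of the right side of \eqref{eq:reserve} is at least $t/D$.

\emph{Conclusion.}
Take expectations in \eqref{eq:pointwise}, and use \eqref{eq:kkt}, \eqref{eq:reserve} and $E[\rho_j]=1$. This gives
\[
 E\left[\frac{t-\rho_j}{R_y}\right]\ge\frac tD-\frac{1+2\beta}t-\frac aD\ge\frac tD-\frac1t-\frac9{2D}.
\]
By \eqref{eq:constants}, $t^2-13t=t\kappa^{1/4}>\sqrt\kappa$, that is, $t^2>D+5t$. So the right side exceeds $g:=1/(2D)$. Since $\eps|\1|_w=\eps=g\omega$, Lemma~\ref{lem:confine} gives $\Lambda_P(m)\le t+6=\kappa^{1/4}+19$.

\medskip\noindent\textbf{Proof of Theorem~\ref{thm:random}.}
We use two facts. For $x\ge0$ and a standard normal variable $G$,
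\begin{equation}\label{eq:facts}
 1-e^{-2x^2}\le x,\qquad \mathbb E\,e^{-x^2/(2G^2)}=e^{-x}.
\end{equation}
The first is trivial for $x\ge1$, and for $x<1$ it follows from $-\log(1-x)\ge2x/(2-x)\ge2x^2$. The second is the Laplace transform of the L\'evy distribution. Throughout, $\mathbb E$ is expectation over the seed, and we assume that no $G_{ij}$ is zero.

\emph{Optimality conditions and continuity.}
Inductively $0<f_i\le1$, so $\pi_i>0$. The first term of \eqref{eq:portfolio} is bounded on $\Delta$, because $\eps\le\langle b,\xi\rangle\le\eps+\sum_j\rho_j$. The whole function is strictly concave and has a unique maximizer. Its Lagrange conditions read $E[f_i\xi_j/\langle b_i,\xi\rangle]+\pi_i/(Kb_{ij})=2\pi_i$. Hence
\begin{equation}\label{eq:kkt2}
 E\left[\frac{f_i\,\xi_j}{\langle b_i,\xi\rangle}\right]\le2\pi_i,\qquad b_{ij}\ge\frac1{2K}.
\end{equation}
Fix the seed. The function $f_i$ is bounded and jointly continuous in $z$ and the parameters $(o,\tau,b_0,\ldots,b_{i-1})$. The function $\log\langle b,\xi\rangle$ is jointly continuous and grows at most linearly in $z$, locally uniformly in the parameters. By induction on $i$, the number $\pi_i$ is continuous in $P$, the criterion \eqref{eq:portfolio} is jointly continuous in $(b,P)$, and its unique maximizer over the compact set $\{b\in\Delta:\min_jb_j\ge1/(2K)\}$ is continuous in $P$. So $W^G$ is continuous.

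\emph{The outward pull is bounded for every seed.}
By \eqref{eq:facts} and \eqref{eq:random}, for $i<I$,
\[
 0\le f_i-f_{i+1}\le f_iS_i,\qquad |\xi|_w\ge c_iS_i\langle b_i,\xi\rangle,\qquad|\xi|_w\ge c_I\xi_j .
\]
Writing $1=\sum_{i<I}(f_i-f_{i+1})+f_I$ and using \eqref{eq:kkt2}, we obtain for all $j$
\begin{equation}\label{eq:outward}
 E\left[\frac{\xi_j}{|\xi|_w}\right]\le\sum_{i<I}\frac{2\pi_i}{c_i}+\frac{\pi_I}{c_I}\le\sum_{i\ge0}2^{-i}+1=3 .
\end{equation}

\emph{Distances are bounded for most seeds.}
Let $\mathcal F_i$ be generated by the rows of the seed with index less than $i$. Then $f_i$, $b_i$ and $c_i$ are determined by $\mathcal F_i$. For $i<I$ and any $\mathcal F_i$-measurable $x\in[0,\infty)^K$, independence and \eqref{eq:facts} give
\begin{equation}\label{eq:stable}
 \mathbb E\bigl[e^{-|x|_{v_i}^2/2}\mid\mathcal F_i\bigr]=e^{-\langle b_i,x\rangle}.
\end{equation}
Apply this for each fixed $z$ with $x=2\xi/\langle b_i,\xi\rangle$. By Fubini's theorem, $\mathbb E\pi_{i+1}=e^{-2}\,\mathbb E\pi_i$. Hence $\mathbb E\pi_i=e^{-2i}$ and $\mathbb Ec_I\le1/(4K)$.

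Let $\zeta$ be either $\rho$ or $\1$, so that $E[\zeta_j]=1$, and let $u>0$. The function $x\mapsto1-e^{-x}$ is subadditive on $[0,\infty)$ and bounded by $x$. We split $|\zeta|_w^2$ according to \eqref{eq:random}, use \eqref{eq:stable} for the terms with $i<I$, and use the first part of \eqref{eq:facts} for the last term. The result is
\[
 \mathbb E\,E\bigl[1-e^{-u^2|\zeta|_w^2/2}\bigr]
 \le u\sum_{i<I}\mathbb Ec_i+uK\,\mathbb Ec_I
 \le u\left(\frac2{1-2e^{-2}}+\frac14\right)<3u .
\]
With $u=2/r$, this gives $\mathbb E\,P(|\zeta|_w>r)\le6/\{r(1-e^{-2})\}<7/r$. By Markov's inequality, the event
\begin{equation}\label{eq:good}
 |\1|_w\le r\quad\text{and}\quad P(|\rho|_w\le r)\ge\tfrac34
\end{equation}
has probability at least $1-7/r-28/r=1-\delta$.

\emph{Confinement on this event.}
Assume \eqref{eq:good}, and put $g=1/10$ and $\omega=(8K)^{-2}$. Then $w_j\ge c_I^2\ge\omega$, $\eps|\1|_w\le g\omega\le1$, and $g\sqrt\omega\le1/160$. Let $y\in B$ satisfy \eqref{eq:sublevel}. Write $d=d_w(o,y)$ and $A=\{|\rho|_w\le r\}$. The quantity $R_y-R_o+d$ is always nonnegative, and on $A$ it is at least $2d-2r-1$. Hence
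\[
 \frac d{160}\ge E[R_y-R_o]\ge-d+\frac34(2d-2r-1).
\]
As $r>35$, it follows that $d\le3.5r$. So $R_y\le d+r+1\le5r$ on $A$. By \eqref{eq:R} and \eqref{eq:outward},
\[
 E\left[\frac{t-\rho_j}{R_y}\right]
 \ge\frac{E[(t-\rho_j)_+;A]}{5r}-E\left[\frac{\xi_j}{|\xi|_w}\right]
 \ge\frac{3t/4-1}{5r}-3=\frac3{20}-\frac1{5r}>g .
\]
Lemma~\ref{lem:confine} gives $\Lambda_P(m)\le t+6=735/\delta+6$.

\medskip\noindent\textbf{Proof of Proposition~\ref{prop:calibration}.}
Identify $\R^K$ with a product of complete unit-speed geodesics. Projecting a point off a geodesic onto it strictly reduces the distance to each of its points. So the marginal and product medians of a law on $\R^K$ are the Euclidean ones.

Fix $\eta\in(0,\frac14)$ and let $T$ be large. Give $(X_1,X_2)$ the following law, splitting each mass equally between the two signs:
\[
\begin{array}{c|cccc}
\text{point}&(\pm1,0)&(\pm8T,1)&(1/\eta,\,T)&(\pm1,2T)\\ \hline
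\text{mass}&1/2-2/T&3/T&\eta&1/2-1/T-\eta
\end{array}
\]
Call the atom of mass $\eta$ the point $x$. For $j>2$, set $X_j=0$ at $x$ and $X_j=\operatorname{sign}X_1$ elsewhere. The marginal medians are unique and equal $(1,1,0,\ldots,0)$. The radial medians are unique and equal $(2,1,1,\ldots,1)$. So calibration selects $w\propto(\frac14,1,\ldots,1)$ for all large $T$.

In the orthonormal coordinates $(z_1/2,z_2,\ldots,z_K)$, form the mass-weighted sum of the unit vectors from $x$ to the other atoms. As $T\to\infty$ with $\eta$ fixed, its second coordinate is
\[
 -\Bigl(\frac12-\frac2T\Bigr)-\frac3{\sqrt{17}\,T}+\Bigl(\frac12-\frac1T-\eta\Bigr)+O(T^{-2})
 =-\eta+\Bigl(1-\frac3{\sqrt{17}}\Bigr)\frac1T+O(T^{-2}),
\]
and its other coordinates are $O(1/T)$. Its norm is therefore less than $\eta$ for large $T$. By convexity, $x$ is then the unique median. Finally, $E|X_1-1/\eta|\ge(1-\eta)/\eta$ by symmetry, and $\sigma_1\le E|X_1|\le26$. The loss is at least $(1-\eta)/(26\eta)$, which is unbounded as $\eta\to0$.

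\medskip\noindent\textbf{Proof of Proposition~\ref{prop:balance}.}
Let $(m,w)$ be balanced, and put $U_j=\sqrt{w_j}\,\log_{m_j}X_j/d_w(m,Z)$. Then $|U_j|\le1$ and $E|U_j|^2=1/K$, and the first-order condition gives $E[U_j]=0$. Let $p\ne m_j$ be a point of $M_j$, and let $e$ be the unit vector at $m_j$ pointing to $p$. When $U_j\ne0$, \eqref{eq:dw} and the Lipschitz property of $\log_{m_j}$ give $\bigl|U_j/|U_j|-e\bigr|\le2d_j(p,X_j)/d_j(p,m_j)$. In all cases, therefore,
\[
 \langle U_j,e\rangle\ge|U_j|^2-\frac{2d_j(p,X_j)}{d_j(p,m_j)} .
\]
Taking expectations yields $d_j(p,m_j)\le2K\,E[d_j(p,X_j)]$. By Jensen's inequality, $d_v(m,y)\le2KF_v(y)$ for all $v$ and $y$. Hence $\Lambda_P(m)\le2K+1$.

For the lower bound, work in $\R^K$ as in the preceding proof. Fix $\lambda$ with $\max(1,\ell)<\lambda<K$, put $\eta=1/(1+\lambda)$, and let $\nu>0$. With probability $1-\eta$, let $Z$ be uniform on $\{\pm e_j:j\ge2\}$. With probability $\eta$, let it be uniform on $\{e_1\pm\nu e_j:j\ge2\}$. The support is not collinear, so each weight has a unique median. By symmetry it equals $pe_1$, and the sign of the derivative in $p$ forces $0<p<1$.

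Rescale the weight so that $w_1=1$. The share of factor $j\ge2$ in the balance equation is
\[
 \frac1{K-1}\left\{\frac{(1-\eta)w_j}{p^2+w_j}+\frac{\eta\nu^2w_j}{(1-p)^2+\nu^2w_j}\right\},
\]
which is strictly increasing in $w_j$. So balance requires $w_2=\cdots=w_K=b^2$ for some $b>0$. Put
\[
 q_0=\frac p{\{p^2+b^2\}^{1/2}},\qquad q_1=\frac{1-p}{\{(1-p)^2+\nu^2b^2\}^{1/2}} .
\]
The median equation is $(1-\eta)q_0=\eta q_1$. The shares sum to one, so the balance equations reduce to $(1-\eta)q_0^2+\eta q_1^2=1/K$. These two equations are equivalent to $q_0^2=1/(\lambda K)$ and $q_1^2=\lambda/K$, that is, to
\[
 p=b(\lambda K-1)^{-1/2},\qquad1-p=\nu b(K/\lambda-1)^{-1/2}.
\]
This system has exactly one solution, and $p\to1$ as $\nu\to0$. Since $\sigma_1=\eta$, the loss is at least $(1-\eta)p/\eta=\lambda p$, which exceeds $\ell$ for small $\nu$.

\begin{thebibliography}{99}

\bibitem[Bell and Cover(1980)]{bell}
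Bell, R. M. and Cover, T. M. (1980). Competitive optimality of logarithmic investment. \emph{Mathematics of Operations Research} 5, 161--166.

\bibitem[Bridson and Haefliger(1999)]{bh}
Bridson, M. R. and Haefliger, A. (1999). \emph{Metric Spaces of Non-Positive Curvature}. Springer.

\bibitem[Chichilnisky(1980)]{chichilnisky}
Chichilnisky, G. (1980). Social choice and the topology of spaces of preferences. \emph{Advances in Mathematics} 37, 165--176.

\bibitem[Dunkl and Williams(1964)]{dw}
Dunkl, C. F. and Williams, K. S. (1964). A simple norm inequality. \emph{American Mathematical Monthly} 71, 53--54.

\bibitem[El-Mhamdi et al.(2021)]{elmhamdi}
El-Mhamdi, E.-M., Farhadkhani, S., Guerraoui, R. and Hoang, L.-N. (2021). On the strategyproofness of the geometric median. arXiv:2106.02394.

\bibitem[Fletcher et al.(2009)]{fletcher}
Fletcher, P. T., Venkatasubramanian, S. and Joshi, S. (2009). The geometric median on Riemannian manifolds with application to robust atlas estimation. \emph{NeuroImage} 45, S143--S152.

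\bibitem[Freund and Schapire(1997)]{freund}
Freund, Y. and Schapire, R. E. (1997). A decision-theoretic generalization of on-line learning and an application to boosting. \emph{Journal of Computer and System Sciences} 55, 119--139.

\bibitem[Gravin and Jia(2025)]{gj25}
Gravin, N. and Jia, J. (2025). Approximation guarantees of median mechanism in $\R^d$. arXiv:2502.08578.

\bibitem[Gravin and Jia(2026)]{gj26}
Gravin, N. and Jia, J. (2026). $L_1$ versus $L_2$ clustering: when does the choice of norm matter? arXiv:2611.07248.

\bibitem[Han et al.(2023)]{han}
Han, Y., Jerrett, C. and Anshelevich, E. (2023). Optimizing multiple simultaneous objectives for voting and facility location. \emph{Proceedings of the AAAI Conference on Artificial Intelligence} 37.

\bibitem[Hettmansperger and Randles(2002)]{hr}
Hettmansperger, T. P. and Randles, R. H. (2002). A practical affine equivariant multivariate median. \emph{Biometrika} 89, 851--860.

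\bibitem[Indyk(2006)]{indyk}
Indyk, P. (2006). Stable distributions, pseudorandom generators, embeddings, and data stream computation. \emph{Journal of the ACM} 53, 307--323.

\bibitem[Minsker(2015)]{minsker}
Minsker, S. (2015). Geometric median and robust estimation in Banach spaces. \emph{Bernoulli} 21, 2308--2335.

\bibitem[Park and You(2026)]{park}
Park, J. and You, K. (2026). Geometric medians on product manifolds.

\bibitem[You(2026)]{you}
You, K. (2026). Scale selection for geometric medians on product manifolds. arXiv:2605.08001.

\end{thebibliography}

\end{document}
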